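# The Communication Cost of Parsimony in Federated Gaussian Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federation of agents pays for the samples it transmits and for the kernels in the classifier it returns. Experiments of Peifer and Ribeiro suggest that lowering one cost raises the other. We study this trade-off in the worst case, for Gaussian kernels with free centers and widths, over all interactive randomized protocols that exchange bits and samples. We assume that $s$ kernels in dimension $p$ separate the data. Our main result is that, without a bound on the size of the separating function, no finite kernel budget avoids the cost of pooling the data. For every $r$, with $s=16^r$ and $p$ of order $r\varepsilon^{-1/r}$, two agents with polynomially many samples need $\Omega(\varepsilon^{-1}/\log\varepsilon^{-1})$ messages to return a kernel expansion of error $\varepsilon$. This holds for every budget fixed in advance, and it matches pooling up to factors polynomial in $s$, $p$ and $\log\varepsilon^{-1}$. A majority vote of expansions is known to need only that many factors' worth of messages. In the corresponding regime, fitting $N$ samples with $t$ kernels costs $N/t+\sqrt N$ messages, up to similar factors. Finally, suppose that a fixed number $s\ge3$ of kernels separate the data with unit margin and that their sum is bounded by a constant $\kappa\ge10$ on a known domain. In dimension of order $\log^3N$, the best budget attainable with $C$ messages is then $\Theta(\log N/\log C)$, for $C$ between a power of $\log N$ and $N$.

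## I. Introduction

Federated learning builds one model from data that several agents have collected separately [1]. The agents could send everything to a server, but the purpose of the federation is to send much less. They also observe different distributions, so no agent can solve the problem alone. Since the model is stored and evaluated on their devices, it should be small as well.

Peifer and Ribeiro [2] pursue both kinds of economy. Their agents fit sparse combinations of kernels with learned centers and widths [3], and transmit the samples that have positive dual variables. Their experiments record the number of kernels in the global model and the number of samples sent. As the sparsity parameter grows, the first falls and the second rises. This raises a question about all federated methods. If a few kernels can classify the pooled data, how much communication is needed to find a classifier with few kernels, and how much is saved by accepting more?

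Earlier work covers two extremes. If the form of the classifier is unrestricted, distributed boosting learns a class of VC dimension $V$ to error $\varepsilon$ with $O(V\log\varepsilon^{-1})$ transmitted samples and returns a majority vote [4], [5]. If the classifier must belong to the target class itself, Kane, Livni, Moran and Yehudayoff [6] characterize efficient learning by the VC dimension and a Helly-type number. Halfspaces can be learned efficiently in this proper sense [6], [7]. Lower bounds for proper learning do not apply once the output class is enlarged, and other lower bounds restrict interaction [8], [9]. Fitting small networks is also computationally hard [10], [11], but this does not constrain agents with unlimited computation. We know of no earlier bound for interactive protocols that survives an arbitrary increase in the number of kernels.

We prove three results, all for data that $s$ Gaussian kernels separate.

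1. For every finite kernel budget, learning to error $\varepsilon$ requires about $\min\{\varepsilon^{-1},\Lambda\}$ messages, up to a logarithm (Theorem 1). Here $\Lambda\ge\lfloor p/4r\rfloor^r$ when $s\ge16^r$. Thus widening the model cannot replace communication, although adding a voting layer can. A similar bound holds for tanh networks with one hidden layer (Corollary 1).
2. When $\Lambda\ge N$, fitting $N$ training samples with $t$ kernels costs $N/t+\sqrt N$ messages, up to factors polynomial in $s$, $p$ and $\log N$ (Theorem 2).
3. If the target has unit margin and is bounded on a known domain, additional kernels do help. Even for three-kernel targets in dimension $O(\log^3N)$, however, a budget of $t$ kernels requires about $N^{1/t}$ messages. The exponent is optimal up to a constant factor (Theorem 3 and Corollary 2).

The reduction from set disjointness through minimal infeasible data sets follows [6]. Our main contribution is a data set that no expansion of a prescribed size can fit, but that $s$ kernels fit as soon as any one of its many parts is deleted. It rests on a parity obstruction. This is related to the fans of real algebraic geometry [12] and to the difficulty of representing an intersection of halfspaces by one polynomial [13], [14]. The third result uses the Borsuk–Ulam approach to sign-rank of Hatami, Hosseini and Meng [15].

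Section II describes the representations, and Section III defines the federated problems. Section IV gives two algorithms. Section V states the lower bounds, which are proved in the appendices.

## II. Learning Low Complexity Kernel Representations

A sample is a pair $(x,y)\in\mathbb R^p\times\{-1,+1\}$. A function $f$ classifies it correctly if $yf(x)>0$. Let $k(x,c;w)=\exp(-\|x-c\|^2/2w^2)$ and define

$$
\mathcal G_t=\Big\{\sum_{j=1}^t\alpha_j\,k(\cdot,c_j;w_j):\ \alpha_j\in\mathbb R,\ c_j\in\mathbb R^p,\ w_j>0\Big\}.
$$

The number $t$ is the representation cost. The program in [2], [3] promotes a small representation cost through an integral formulation. We work with the finite expansions directly.

**Hypothesis 1.** Some $f^*\in\mathcal G_s$ satisfies $yf^*(x)\ge1$ on the data of all agents (almost surely, when the data are given by distributions).

Since $f^*$ can be rescaled, this hypothesis gives no margin relative to the size of $f^*$. The next one does.

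**Hypothesis 2.** Hypothesis 1 holds, the features lie in a set $\mathcal X$ known to all parties, and $|f^*|\le\kappa$ on $\mathcal X$.

Logarithms are in base two, and $c_0$ denotes a positive absolute constant that may change between statements. We use two standard facts.

**(F1)** The sets $\{(x,y):yf(x)\ge1\}$, $f\in\mathcal G_s$, have VC dimension at most $V=O(s^4p^4)$ [16, Theorem 8.14]. Draw $O((V\log(2/\varepsilon)+\log(1/\delta))/\varepsilon)$ independent samples. With probability at least $1-\delta$, every $f\in\mathcal G_s$ that satisfies $yf(x)\ge1$ on them violates this inequality with probability less than $\varepsilon$ [17].

**(F2)** For fixed $t$ and $p$, the class $\mathcal G_t$ has $O(\ell^{\,t(p+2)})$ sign patterns on any $\ell$ points. This holds because the class has $t(p+2)$ parameters and is definable in the o-minimal real exponential field [18], [19].

## III. Federated Learning

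There are $K$ agents and a server without data. Following [6], a *message* is one bit or one of the sender's labeled samples. All parties see every message and share random coins. The past messages and the coins determine the next speaker, the stopping time and the server's output. Computation and the number of rounds are unrestricted.

A protocol has *cost* $C$ if it always sends at most $C$ messages. It has *budget* $t$ if its output always belongs to $\mathcal G_t$. We consider two problems. In both, the protocol must succeed with probability at least $2/3$ on every input that satisfies the stated hypothesis.

**(PL) Learning.** Agent $i$ holds $n$ independent samples from an unknown distribution $P_i$. The output must have error at most $\varepsilon$ under $K^{-1}\sum_iP_i$, where $0<\varepsilon\le1/2$.

**(PT) Training.** The agents hold at most $N$ samples in total, where $N\ge2$. The output must classify all of them correctly.

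**Remark 1.** A sample costs one message whatever its precision, so our lower bounds do not come from the cost of writing down real numbers. Gradients, dual variables and model parameters are charged by the bit. The budget may be any function of $n$, $N$, $p$, $s$ and $\varepsilon$. In particular, it may allow one kernel per training sample.

## IV. Algorithms

Both algorithms adapt known ideas, and we include them to show that the lower bounds are nearly attained. Whenever a function is fitted to posted samples, all parties use the same selection rule, so the function need not be transmitted.

### A. Sampling and Correcting

Let $t\ge s$ and $t_0=\min\{t-s,\lfloor\sqrt N\rfloor\}$.

**Algorithm 1.**

1. The agents post their sample counts. They then post $O(VN\log N/(t_0+1))$ samples drawn uniformly from the pooled data.
2. The parties select $f\in\mathcal G_s$ with $yf(x)\ge1$ on these samples.
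3. The agents post the set $E$ of distinct samples that $f$ misclassifies, and abort if $|E|>t_0$. Let
$$f_w=f+\sum_{(x,y)\in E}y\,(1+|f(x)|)\,k(\cdot,x;w).$$
4. The *tolerance* of a sample is the largest $w\in\{1,\frac12,\frac14,\dots\}$ such that $f_{w'}$ classifies it correctly for all $w'\le w$. Each agent posts one of its samples of least tolerance.
5. The server returns $f_w$, where $w$ is the least tolerance of these samples.

**Proposition 1.** *Under Hypothesis 1, Algorithm 1 solves (PT) with budget $t$ and cost*
$$O\big((sV(N/t+\sqrt N)+K)\log N\big).$$

*Proof.* By (F1), $|E|\le t_0$ with probability at least $2/3$. As $w\to0$, the value $yf_w(x)$ has a positive limit at every training sample. Hence the tolerances exist and the output is correct. It has at most $s+t_0\le t$ kernels. The cost follows from $t_0+1\ge\min\{t/s,\sqrt N\}$. ∎

### B. Reweighting

Under Hypothesis 2, a sum can take the place of the vote in the reweighting schemes of [4], [5], [20]. Let $L$ be an integer with $4^{\kappa+1}\le L\le N$, and let $T=\lceil4(\kappa+1)\log N/\log L\rceil$.

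**Algorithm 2.** Give every sample weight one. For $\tau=1,\dots,T$, do the following.

1. The agents post their total weights, and abort if the sum exceeds $N2^T$.
2. They post $O(L(V\log L+\log T))$ samples drawn in proportion to weight.
3. The parties select $f_\tau\in\mathcal G_s$ with $|f_\tau|\le\kappa$ on $\mathcal X$ and $yf_\tau(x)\ge1$ on these samples.
4. The weight of every sample with $yf_\tau(x)<1$ is multiplied by $L$.

The server returns $\sum_\tau f_\tau$.

**Proposition 2.** *Under Hypothesis 2, Algorithm 2 solves (PT) with budget $sT$ and cost $O((VL+K)\log^2N)$.*

*Proof.* By (F1), with probability at least $2/3$, the reweighted samples carry at most a $1/L$ fraction of the weight in every round. The total weight then at most doubles in each round.

A sample that is reweighted $j$ times therefore satisfies $L^j\le N2^T$, which gives $j\le3T/(4(\kappa+1))$. Hence $y\sum_\tau f_\tau(x)\ge T-(\kappa+1)j>0$. The cost follows from $T=O(\log N)$. ∎

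## V. Communication Cost of the Federated Problem

For $p\ge4$ and $s\ge16$, define

$$
\Lambda=\Lambda(p,s)=\max\{q^r:\ q,r\text{ positive integers},\ 4qr\le p,\ 16^r\le s\}.
$$

These restrictions on $p$ and $s$ are in force in Sections V-A and V-B.

### A. Critical Samples

The first two lower bounds come from a random tuple of samples in which every member is critical. Without any one member, $s$ kernels suffice. With all of them, no expansion within the budget does.

**Proposition 3.** *For every real $\mu\in[2,2\Lambda]$ there is an even integer $m\in[\mu/2,\mu]$ with the following property. Let $y_1=-1$ and $y_2=\dots=y_m=+1$. For every $t\ge1$ and $\delta\in(0,1)$, there are a random tuple $(x_1,\dots,x_m)$ of points of $\mathbb R^p$ and nonrandom $f_1,\dots,f_m\in\mathcal G_s$ such that:*

1. *$y_jf_i(x_j)\ge1$ for all $j\ne i$, in every outcome;*
2. *each fixed $f\in\mathcal G_t$ classifies all $m$ samples $(x_j,y_j)$ correctly with probability at most $\delta$.*

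*Proof.* See Appendix C. ∎

The majority vote of any three of the $f_i$ classifies the whole tuple correctly. The proposition says that no member of $\mathcal G_t$ imitates this vote.

The proof has two steps. The first builds the obstruction for polynomials. We write $\|Q\|$ for the largest absolute value of a coefficient of $Q$, and $[\,\cdot\,]$ for the indicator of a statement.

**Lemma 1.** *Let $q_1,\dots,q_r$ be positive integers, $m=2\prod_lq_l$ and $\nu=2\sum_lq_l$. There are multilinear polynomials $g_1,\dots,g_m$ on $\mathbb R^\nu$, each depending on at most $2r$ variables, with the following property. For all $D\ge1$ and $\delta\in(0,1)$, there are $\eta>0$ and a finitely supported random tuple $(z_1,\dots,z_m)$ of points of $\mathbb R^\nu$ such that, in every outcome,*

$$
\operatorname{sgn}g_i(z_j)=(-1)^{[j=1]+[j=i]},\tag{1}
$$

*and every nonzero real polynomial $Q$ of degree at most $D$ satisfies*

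$$
\Pr\Big(\prod_jQ(z_j)>0\ \text{ and }\ \min_j|Q(z_j)|\ge\eta\|Q\|\Big)\ge1-\delta.\tag{2}
$$

*Proof.* See Appendix A. ∎

The product of the labels is $-1$, so a polynomial whose values have positive product makes a mistake.

Gaussian expansions can do more than polynomials. With small widths or distant centers, they switch abruptly from one function to another across spheres and hyperplanes. The second step prevents this by placing the tuple near a random point of a surface that lies in no sphere or hyperplane. Let

$$
\Psi(a,z)=(a_1,\dots,a_\nu,\ a_1^2+z_1,\dots,a_\nu^2+z_\nu).
$$

Call $a$ *$L$-regular* for an expansion $f$ on $\mathbb R^{2\nu}$ if the following holds for one of its kernels $k$. The entire function $F(z)=(f/k)(\Psi(a,z))$ has a nonzero Taylor polynomial $F_L$ of order $L$ at zero, and

$$
|F(z)|\le L\|F_L\|\quad\text{for all }z\in\mathbb C^\nu\text{ with }\|z\|_\infty\le1/L.\tag{3}
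$$

**Lemma 2.** *For all $\nu,t\ge1$ and $\delta>0$ there is an integer $L\ge1$ such that, for every nonzero $f\in\mathcal G_t$, a uniform point of $[0,1]^\nu$ is $L$-regular with probability at least $1-\delta$.*

*Proof.* See Appendix B. ∎

### B. Arbitrary Kernel Budgets

**Theorem 1.** *For every $n$ and every finite budget $t$, any protocol that solves (PL) for two agents under Hypothesis 1 has a cost $C$ that satisfies*

$$
(C+1)\log(n/\varepsilon)\ \ge\ c_0\min\{\Lambda,\ 1/\varepsilon\}.
$$

*Proof.* See Appendix D. ∎

The bound does not depend on $t$. Take $s=16^r$ and $p=4r\lceil\varepsilon^{-1/r}\rceil$, so that $\Lambda\ge1/\varepsilon$. For $n$ polynomial in $1/\varepsilon$, the cost is $\Omega(\varepsilon^{-1}/\log\varepsilon^{-1})$. By (F1), pooling $O(V\varepsilon^{-1}\log\varepsilon^{-1})$ random samples already solves the problem with budget $s$.

If $r=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$, then $s$ and $p$ are both $\varepsilon^{-o(1)}$. With $n$ a sufficiently large power of $1/\varepsilon$, the optimal cost is then $\varepsilon^{-1+o(1)}$ for every budget $t\ge s$. A majority vote of expansions costs only $\varepsilon^{-o(1)}$ [4].

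The same obstruction applies to neural networks.

**Corollary 1.** *Let $q,r$ be positive integers with $4qr\le p$. Replace Gaussian expansions by networks $\alpha_0+\sum_j\alpha_j\tanh(\langle\theta_j,x\rangle+b_j)$. Let the target have at most $2^{11r}$ units, and let the output have any finite budget of units. Then the bound of Theorem 1 holds with $q^r$ in place of $\Lambda$.*

*Proof.* See Appendix D. ∎

On a finite training set, additional kernels can memorize mistakes, as they do in Algorithm 1. In the worst case they can do little more.

**Theorem 2.** *For every finite budget $t$, any protocol that solves (PT) for two agents under Hypothesis 1 has a cost $C$ that satisfies*

$$
(C+1)\log N\ \ge\ c_0\min\Big\{\Lambda,\ \frac N{tp}+\sqrt N\Big\}.
$$

*Proof.* See Appendix E. ∎

For $\Lambda\ge N$ and $t\ge s$, this matches Proposition 1 up to a factor polynomial in $s$, $p$ and $\log N$.

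### C. Bounded Targets

The instances above depend on the budget and involve many scales. Their construction uses compactness and gives no explicit bound on the smallest scale. The next result shows that a trade-off remains when the margin is a constant fraction of the range of the target.

**Theorem 3.** *For all $N\ge2$ and $t\ge1$, there are a dimension $p=O(\log^3N)$ and a compact convex set $\mathcal X\subset\mathbb R^p$ with the following property. Any protocol with budget $t$ that solves (PT) for two agents under Hypothesis 2, with $s=3$ and $\kappa=10$, has a cost $C$ that satisfies*

$$
(C+1)\log N\ \ge\ c_0N^{1/t}.
$$

*The output is not required to be bounded by $\kappa$.*

*Proof.* See Appendix F. ∎

**Corollary 2.** *Fix $s\ge3$, $\kappa\ge10$ and $K=2$. Let $p=\lceil c_1\log^3N\rceil$ for a sufficiently large constant $c_1$, let $N$ be large, and let $\log^{30}N\le C\le N$. The least budget with which (PT) can be solved at cost $C$ under Hypothesis 2, for every known domain, is $\Theta(\log N/\log C)$.*

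*Proof.* Theorem 3 gives $N^{1/t}\le C^2$. Proposition 2 with $L=\lfloor\sqrt C\rfloor$ gives budget $O(\log N/\log C)$ and cost $O(\sqrt C\log^{14}N)\le C$. ∎

**Remark 2.** Three is the least number of kernels for which Theorem 3 can hold. The classifiers in $\mathcal G_2$ are exactly the signs of affine functions of $(x,\|x\|^2)$. They are halfspaces in $\mathbb R^{p+1}$, and so can be fitted properly with a number of messages polynomial in $p$ and $\log N$ [6], [7].

**Remark 3.** Neither hypothesis bounds the coefficients of the target. If all its kernels have one known width and $\sum_j|\alpha_j|\le B$, the kernel perceptron fits the data with at most $B^2$ kernels and $B^2$ transmitted samples. Our lower bounds concern targets that are simple because they have few kernels, not because they have small norm.

## VI. Conclusion

A conflict between representation cost and communication cost, of the kind observed in [2], holds in the worst case for all protocols that exchange bits and samples. When only the number of target kernels is controlled and $\Lambda\ge1/\varepsilon$, every finite kernel budget requires almost the communication of pooling. For bounded targets with a fixed number of kernels, in the regime of Corollary 2, the optimal budget is of order $\log N/\log C$. We have not determined whether Theorem 1 holds without the term $\Lambda$ for some fixed $p$ and $s$. The optimal dependence on $s$ and $\kappa$ in the bounded case also remains open.

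## Appendix A. Proof of Lemma 1

We first note that margins come for free. Suppose that a finitely supported tuple has the following property: for every nonzero polynomial $Q$ of degree at most $D$, the product of the values of $Q$ is positive with probability at least $1-\delta$. Then there is one $\eta>0$ such that, with the same probability, the product is positive and all the absolute values lie in $[\eta\|Q\|,\|Q\|/\eta]$.

Indeed, fix $Q$ of norm one. Its finitely many favorable outcomes remain favorable on a neighborhood of $Q$, with values bounded away from zero. Finitely many such neighborhoods cover the unit sphere. The upper bound holds because the support is finite.

We now use induction on $r$. For $r=0$, both points are the unique point of $\mathbb R^0$, and we take $g_1=1$ and $g_2=-1$. A nonzero $Q$ is a constant, and the product of its values is $Q^2>0$.

Suppose that the lemma holds with $m$ points and polynomials $g_i(z)$, and add a factor $q$. Index the new points by pairs $(\beta,j)$ with $\beta\le q$ and $j\le m$, and list $(1,1)$ first. Introduce variables $u,v\in\mathbb R^q$ and set

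$$
g_{\gamma,i}(z,u,v)=v_\gamma\big(1-u_\gamma+u_\gamma g_i(z)\big).
$$

These polynomials are multilinear, and each depends on two more variables than $g_i$.

*Choice of $z$ and $u$.* Let $J=(D+1)^q$ and $\delta'=\delta/(4qJ)$. Take the tuple $(z_j)$ that the induction hypothesis provides for $D$ and $\delta'$. Independently, let $\xi$ be uniform on $\Gamma^q$, where $\Gamma$ is a finite set of at least $D/\delta'$ real numbers. Put $u^\beta=e_\beta+\xi$, where $e_\beta$ is a standard basis vector.

The values $g_i(z_j)$ form a finite set of nonzero numbers. We can therefore take $\Gamma$ so close to zero that $1-u^\beta_\gamma+u^\beta_\gamma g_i(z_j)$ is positive for $\beta\ne\gamma$ and has the sign of $g_i(z_j)$ for $\beta=\gamma$. Its sign is then

$$
(-1)^{[(\beta,j)=(\gamma,1)]+[(\beta,j)=(\gamma,i)]}.\tag{4}
$$

Let $R(z,u)$ be nonzero and of degree at most $D$. Apply the Schwartz–Zippel lemma to a nonzero coefficient of $R$, viewed as a polynomial in $z$. It shows that $R(\cdot,u^\beta)$ vanishes identically with probability at most $\delta'$. By the induction hypothesis and a union bound over $\beta$,

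$$
\prod_{\beta,j}R(z_j,u^\beta)>0,\qquad \eta\|R\|\le|R(z_j,u^\beta)|\le\|R\|/\eta\quad\text{for all }\beta,j,\tag{5}
$$

except with probability $2q\delta'=\delta/(2J)$. The constant $\eta$ comes from the opening observation and does not depend on $R$.

*Choice of $v$.* Fix $\lambda>1$ with $\sqrt\lambda>J/\eta^2$. Let $\tau$ be independent of the previous choices and uniform on $\{1,\dots,\lceil J^2/\delta\rceil\}$. The point with index $(\beta,j)$ is $(z_j,u^\beta,v^{\beta,j})$, where

$$
v^{\beta,j}_\gamma=(-1)^{[(\beta,j)=(1,1)]+[(\beta,j)=(\gamma,1)]}\ \lambda^{\tau(D+1)^{\gamma-1}}.\tag{6}
$$

Multiplying the signs in (4) and (6) proves (1). Note also that each coordinate $v_\gamma$ is negative at an even number of the points.

*Parity.* Write a nonzero $Q$ of degree at most $D$ as $\sum_\alpha v^\alpha Q_\alpha(z,u)$, keeping only the nonzero $Q_\alpha$. There are at most $J$ terms. With probability at least $1-\delta/2$, all the $Q_\alpha$ satisfy (5).

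At every point we have $|v^\alpha|=\lambda^{\tau d(\alpha)}$, where the integers $d(\alpha)=\sum_\gamma\alpha_\gamma(D+1)^{\gamma-1}$ are distinct. Put $A_\alpha=\|Q_\alpha\|\lambda^{\tau d(\alpha)}$. For two different indices, the ratio $A_\alpha/A_{\alpha'}$ lies in $(\lambda^{-1/2},\lambda^{1/2})$ for at most one value of $\tau$. There are fewer than $J^2/2$ pairs. So, with probability at least $1-\delta/2$, one $A_\alpha$ exceeds all the others by a factor of at least $\sqrt\lambda$.

Suppose that both events occur. At every point, the term with this index has absolute value at least $\eta A_\alpha$. The other terms total at most $JA_\alpha/(\eta\sqrt\lambda)<\eta A_\alpha$. Thus $Q$ has the sign of $v^\alpha Q_\alpha$ at every point.

The product of $v^\alpha$ over the points is positive by (6), and the product of $Q_\alpha$ is positive by (5). Hence the product of the values of $Q$ is positive with probability at least $1-\delta$. The opening observation now gives (2). ∎

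## Appendix B. Proof of Lemma 2

*A growth inequality.* Estimates of the following kind are classical (see, e.g., [21]), and we include a proof. Let

$$g(\tau)=\sum_{j=1}^tP_j(\tau)e^{h_j(\tau)},$$

where the $P_j$ are complex polynomials of degree at most $d$. The $h_j$ are complex polynomials of degree at most two with coefficients bounded by $B$. For $0<R_0<R_1$, we claim that

$$
\max_{|\tau|\le R_1}|g|\le A\max_{|\tau|\le R_0}|g|,\tag{7}
$$

where $A$ depends only on $t,d,B,R_0,R_1$.

The case $t=0$ is trivial. For the inductive step, multiply by $e^{-h_t}$. This changes both sides by bounded factors, so we may assume that $h_t=0$ after doubling $B$. The derivative $g^{(d+1)}$ then has $t-1$ terms, with polynomial factors of degree at most $2d+1$.

By induction, the maximum of $|g^{(d+1)}|$ on the disc of radius $R_1$ is at most a constant times its maximum on the disc of radius $R_0/2$. Cauchy's estimates bound this last quantity, and also $|g(0)|,\dots,|g^{(d)}(0)|$, by a constant times $\max_{|\tau|\le R_0}|g|$. Taylor's formula proves (7).

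*Passing to a limit.* Suppose that the lemma is false. Then for every $L$ there is a nonzero $f^{(L)}\in\mathcal G_t$ whose $L$-regular points have measure less than $1-\delta$. We pass to subsequences several times.

Every kernel is the exponential of an element of

$$\mathcal E=\operatorname{span}\Big\{1,\ x_1,\dots,x_{2\nu},\ \sum_lx_l^2\Big\}.$$

We may assume that the difference of any two of the $t$ exponents, with its constant term removed, either stays bounded or tends to infinity in norm. This divides the terms into clusters. We discard clusters whose sum vanishes identically, and may assume that these are the same for all $L$.

Write the sum over each remaining cluster as $e^{h}G$. Here $h\in\mathcal E$ is the exponent of one of its kernels plus a real constant. The constant is chosen so that $|G|$ has maximum one on the unit ball of $\mathbb C^{2\nu}$. Both $h$ and $G$ depend on $L$.

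The function $G$ is a linear combination of at most $t$ exponentials of quadratics with bounded coefficients. Applying (7) on complex lines through the origin bounds $G$ on every ball, uniformly in $L$. By Montel's theorem, we may assume that $G$ converges locally uniformly to an entire function $G_\infty$. The normalization implies $G_\infty\not\equiv0$.

For two different clusters we have $\|h-h'\|\to\infty$. We may assume that $(h-h')/\|h-h'\|$ converges to a nonzero $H\in\mathcal E$.

*Almost every point is eventually regular.* The polynomials $1$, $a_l$, $a_l^2$ and $\sum_l(a_l^2+a_l^4)$ are linearly independent. Hence, for almost every $a$, all the finitely many limits $H$ satisfy $H(\Psi(a,0))\ne0$.

The map $\Psi$ is a bijection of $\mathbb C^{2\nu}$, so $G_\infty\circ\Psi\not\equiv0$. Some Taylor coefficient of this function in $z$ is a nonzero entire function of $a$. Hence, for almost every real $a$, we have $G_\infty(\Psi(a,\cdot))\not\equiv0$ for every cluster.

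Fix $a$ with both properties. At $\Psi(a,0)$, each difference $h-h'$ tends to $+\infty$ or to $-\infty$. One cluster, with exponent $h$, therefore dominates all the others. For each other cluster, $\operatorname{Re}(h'-h)(\Psi(a,z))\to-\infty$ uniformly on a fixed complex neighborhood of $z=0$. On that neighborhood,

$$
(f^{(L)}e^{-h})(\Psi(a,z))\longrightarrow G_\infty(\Psi(a,z))\quad\text{uniformly}.
$$

The functions on the left are thus uniformly bounded near zero, and one fixed Taylor coefficient of them has a nonzero limit. They satisfy (3) for all large $L$. Since $e^h$ is a constant multiple of a kernel of $f^{(L)}$, the point $a$ is $L$-regular for all large $L$ in the subsequence.

By dominated convergence, the measure of the regular points tends to one. This is a contradiction. ∎

## Appendix C. Proof of Proposition 3

Let $q,r$ attain $\Lambda$. Start from $q_1=\dots=q_r=1$ and raise these numbers to $q$, one unit at a time. The number $m=2\prod_lq_l$ goes from $2$ to $2\Lambda$ and at most doubles at each step. It therefore takes a value in $[\mu/2,\mu]$.

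We have $2\nu\le p$. It suffices to work in $\mathbb R^{2\nu}$ and append zero coordinates, because the restriction of a kernel to a coordinate subspace is a multiple of a kernel.

Take $L$ from Lemma 2 with $\delta/2$. Take $(z_j)$ and $\eta$ from Lemma 1 with $D=L$ and $\delta/2$, and let $Z$ bound all possible values of $\|z_j\|_\infty$. Choose $\rho\in(0,1]$ so small that

$$
L\rho Z\le\tfrac12,\qquad 2L(L\rho Z)^{L+1}<\eta\rho^L.
$$

Let $a$ be uniform on $[0,1]^\nu$ and independent of $(z_j)$. Define $x_j=\Psi(a,\rho z_j)$.

*Property 2.* The zero function classifies nothing correctly, so let $f\in\mathcal G_t$ be nonzero. Condition on an $L$-regular value of $a$, and put $Q(z)=F_L(\rho z)$. This is a real polynomial with $\|Q\|\ge\rho^L\|F_L\|>0$. By (3) and Cauchy's estimates on the complex line through $z_j$,

$$
|F(\rho z_j)-Q(z_j)|\le L\|F_L\|\sum_{i>L}(L\rho Z)^i<\eta\|Q\|.
$$

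On the event in (2), the numbers $f(x_j)$, $F(\rho z_j)$ and $Q(z_j)$ therefore have the same sign. Thus $\prod_jf(x_j)>0$ with probability at least $1-\delta$. Since $\prod_jy_j=-1$, one of the samples is then misclassified.

*Property 1.* Write $x=(a,b)$ and define

$$
R_i(x)=g_i\big((b_1-a_1^2)/\rho,\ \dots,\ (b_\nu-a_\nu^2)/\rho\big).\tag{8}
$$

Then $R_i(x_j)=g_i(z_j)$. By (1) and the finiteness of the support, $y_jR_i(x_j)$ is bounded below by a positive constant for $j\ne i$.

In (8), replace every coordinate $\xi$ of $x$ by $(e^{\zeta\xi}-1)/\zeta$. As $\zeta\to0$, the resulting function converges to $R_i$ uniformly on the bounded set of possible points. Fix $\zeta>0$ small enough to keep a positive lower bound.

Each argument of $g_i$ has become a linear combination of the four functions $1$, $e^{\zeta a_l}$, $e^{2\zeta a_l}$ and $e^{\zeta b_l}$. Since $g_i$ is multilinear in at most $2r$ variables, we obtain a combination of at most $4^{2r}\le s$ functions of the form $e^{\langle\theta,x\rangle}$. Multiplying by $e^{-\|x\|^2/2}$ turns each of them into a multiple of $k(x,\theta;1)$. A final multiplication by a large positive constant gives $f_i$. ∎

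## Appendix D. Proof of Theorem 1 and Corollary 1

Two parties holding subsets $A$ and $B$ of an $\ell$-element set need $\Omega(\ell)$ bits to decide whether $A\cap B=\emptyset$ with error at most $1/3$, even with shared randomness [22], [23]. We use this in the following form.

**Lemma 3.** *Let two agents generate their data from $A$ and from $B$ respectively, using shared randomness that is independent of the coins of a protocol of cost $C$. Suppose that, given this randomness, an agent can name any of its samples with $b\ge1$ bits. Suppose also that each agent can test the output, and that both accept with probability at least $2/3$ if $A\cap B\ne\emptyset$ and at most $1/3$ otherwise. Then $(C+1)b\ge c_0\ell$.*

*Proof.* The agents simulate the protocol and announce the results of their tests. This decides disjointness with at most $C(b+1)+2$ bits. ∎

*Proof of Theorem 1.* Let $\mu=\min\{2\Lambda,1/(8\varepsilon)\}$. If $\mu<2$, the claim holds for small $c_0$. Otherwise apply Proposition 3 with the given $t$ and $\delta=1/4$.

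Let $A,B\subseteq\{2,\dots,m\}$. To sample from $P_1$, draw a tuple and an independent uniform index $j\in\{1,\dots,m\}\setminus A$, and return $(x_j,y_j)$. Define $P_2$ from $B$ in the same way. The agents draw the $2n$ underlying tuples with shared randomness. A sample is then named by its position and its index $j$, which takes $O(\log(n/\varepsilon))$ bits. Each agent accepts if the output has error at most $2\varepsilon$ under its own distribution.

If $i\in A\cap B$, then $f_i$ witnesses Hypothesis 1. With probability at least $2/3$, the output has average error at most $\varepsilon$, and both agents accept.

Now let $A\cap B=\emptyset$. For $f\in\mathcal G_t$, let $\pi_j$ be the probability that $f$ misclassifies the $j$th member of a fresh tuple. Proposition 3 gives $\sum_j\pi_j\ge3/4$. Every index has probability at least $1/m$ for at least one of the agents. If both accepted, we would have $\sum_j\pi_j\le4m\varepsilon\le1/2$. So they never both accept, and Lemma 3 proves the theorem. ∎

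*Proof of Corollary 1.* Multiply a tanh network with $t$ units by the positive function

$$e^{-\|x\|^2/2}\prod_{j}\big(1+e^{2(\langle\theta_j,x\rangle+b_j)}\big).$$

The result belongs to $\mathcal G_{2^t}$ and has the same sign as the network. The construction in Appendix C, with the given $q,r$ and with budget $2^t$, therefore has property 2 for these networks.

For property 1, the polynomial (8) has degree at most $4r$ in at most $4r$ coordinates. It is thus a linear combination of at most $\binom{8r}{4r}\le2^{8r}$ powers $\langle\theta,x\rangle^d$ with $d\le4r$. Choose $b$ with $\tanh^{(d)}(b)\ne0$. Up to a constant factor, such a power is the limit of the $d$th divided differences of $\zeta\mapsto\tanh(\zeta\langle\theta,x\rangle+b)$ at zero. The convergence is uniform on bounded sets, and each difference uses $d+1$ units.

Hence $(4r+1)2^{8r}\le2^{11r}$ units suffice for property 1. The proof of Theorem 1 now applies unchanged. ∎

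## Appendix E. Proof of Theorem 2

We use one reduction twice. For an integer $M$ to be chosen, let $\mu=\min\{2\Lambda,N/(2M)\}$. We will prove that

$$
(C+1)\log N\ge c_0\min\{\Lambda,N/M\}.\tag{9}
$$

This is trivial if $\mu<2$. Otherwise take $m$ from Proposition 3, together with $M$ realizations of its tuple. Given $A,B\subseteq\{2,\dots,m\}$, agent 1 holds the members of these tuples whose index is not in $A$. Agent 2 holds those whose index is not in $B$.

There are at most $2mM\le N$ samples, and each can be named with $O(\log N)$ bits. An agent accepts if the output classifies all its samples correctly.

If $i\in A\cap B$, then $f_i$ witnesses Hypothesis 1, and both agents accept with probability at least $2/3$. If $A\cap B=\emptyset$, both accept only if the output fits all $M$ complete tuples. By Lemma 3, inequality (9) follows whenever this last event has probability at most $1/3$.

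*First choice: $M=3d+1$, where $d=t(p+2)$.* We find $M$ fixed tuples that no member of $\mathcal G_t$ fits simultaneously.

Given any $\ell$ tuples, each $f\in\mathcal G_t$ determines the subset of tuples that it fits completely. By (F2), there are at most $A_0\ell^d$ such subsets, where $A_0$ depends only on $t,p,m$. Choose $\ell$ so large that

$$
8A_0\ell^de^{-\ell^{1/3}/128}<1\qquad\text{and}\qquad A_0\ell^{-1/3}<1.
$$

Apply Proposition 3 with $\delta=\ell^{-1/3}/2$, and draw $\ell$ independent tuples. By the Vapnik–Chervonenkis inequality [24, Theorem 12.5], the probability that some $f$ fits more than a $2\delta$ fraction of them is at most $8A_0\ell^de^{-\ell\delta^2/32}<1$. So there is a pool of $\ell$ tuples of which every $f\in\mathcal G_t$ fits at most an $\ell^{-1/3}$ fraction.

Draw $M$ tuples independently and uniformly from this pool. The probability that some $f$ fits all of them is at most $A_0\ell^d\ell^{-M/3}=A_0\ell^{-1/3}<1$. The required tuples therefore exist. Since $M\le5tp$, inequality (9) gives

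$$
(C+1)\log N\ge c_0\min\{\Lambda,N/(tp)\}.\tag{10}
$$

*Second choice: $M=C+1$.* Take $\delta=\frac13(N+3)^{-C}$, and draw the $M$ tuples independently with shared randomness. Fix the coins of the protocol.

Describe a transcript by a string of at most $C$ symbols. Each symbol is a bit, or a pair that names a tuple and one of its members. There are at most $(N+3)^C$ such strings. For a fixed string, the corresponding output depends only on the tuples that the string names. (Use the zero function if it does not describe a valid transcript.)

At least one tuple is not named. It is independent of that output, which therefore fits it with probability at most $\delta$. By a union bound over the strings, the actual output fits all $M$ tuples with probability at most $1/3$.

Thus (9) holds with $M=C+1$. Either $C+1\ge\sqrt N$ or $N/(C+1)\ge\sqrt N$, and in both cases

$$
(C+1)\log N\ge c_0\min\{\Lambda,\sqrt N\}.\tag{11}
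$$

Inequalities (10) and (11) imply the theorem. ∎

## Appendix F. Proof of Theorem 3

Let $m=\lfloor N^{1/t}/64\rfloor$. We may assume that $m\ge2$, since otherwise the claim holds for small $c_0$.

*The samples.* For a nonzero real univariate polynomial $u$ of degree at most $t$, let

$$\sigma(u)=(\operatorname{sgn}u(1),\dots,\operatorname{sgn}u(m)).$$

Let $\Sigma\subset\{-1,0,1\}^m$ be the set of these vectors. Each has at most $t$ zeros. Each is determined by the sign of the leading coefficient and the positions of the real roots relative to $1,\dots,m$. Hence $|\Sigma|\le2(2m+2)^t$.

A *filling* of $\sigma\in\Sigma$ is a vector $\omega\in\{-1,1\}^m$ that agrees with $\sigma$ wherever $\sigma$ is nonzero. A *marking* of $\sigma$ is a vector $\chi\in\{-1,0,1\}^m$ that is nonzero exactly where $\sigma$ is zero.

For every $\sigma$, filling $\omega$ and marking $\chi$, form a positive sample $(\omega,\sigma,\chi)$ and a negative sample $(-\omega,\sigma,\chi)$. This public list has at most $4(8m+8)^t\le(64m)^t\le N$ entries.

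Let $A,B\subseteq\{1,\dots,m\}$. Agent 1 holds the positive samples with $\chi_i\ne-1$ for all $i\in A$. Agent 2 holds the negative samples with $\chi_i\ne+1$ for all $i\in B$. For any listed triple $(\omega',\sigma,\chi)$, put

$$
g_i=\sigma_i\omega'_i+\chi_i\in\{-1,1\},\qquad \ell_i^\pm=\pm(\omega'_i+\sigma_i)+\chi_i-2.
$$

If $i\in A\cap B$, then $g_i$ equals the label on all samples of both agents. Checking the cases shows that $\max\{\ell_i^+,\ell_i^-\}$ equals $0$ when $g_i=+1$ and equals $-2$ when $g_i=-1$.

*The embedding.* Each vector $v$ that occurs in a triple is constant on each part of a partition of $\{1,\dots,m\}$ into at most $2t+1$ intervals. Refine this partition into $O(t\log m)=O(\log N)$ dyadic intervals.

Let $\hat v$ be the vector, indexed by all dyadic intervals, that records the values of $v$ on this partition and is zero elsewhere. Let $\hat e_i$ be the indicator vector of the dyadic intervals that contain $i$. Then $v_i=\langle\hat v,\hat e_i\rangle$, and both vectors have squared Euclidean norm $O(\log N)$.

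The Johnson–Lindenstrauss lemma [25] provides a linear map into dimension $O(\gamma^{-2}\log N)$ that preserves the inner products of $O(N)$ given unit vectors to within $\gamma$. Taking $\gamma$ of order $1/\log N$, we obtain a map $\Pi$ into dimension $O(\log^3N)$ with

$$|\langle\Pi\hat v,\Pi\hat e_i\rangle-v_i|\le1/30\quad\text{for all }v\text{ and }i.$$

Represent a triple by the feature vector $x=(\Pi\hat\omega',\Pi\hat\sigma,\Pi\hat\chi)$. There are then affine functions $\tilde\ell_i^\pm(x)$ that differ from $\ell_i^\pm$ by at most $0.1$ on all samples.

*Intersecting sets.* Let $w>0$ bound the norms of all feature vectors. Define

$$
\mathcal X=\{x:\ \|x\|\le w,\ \ \tilde\ell_i^\pm(x)\le0.1\text{ for all }i\text{ and both signs}\},
$$

$$
f_i(x)=6\,e^{-\|x\|^2/2w^2}\big(e^{\tilde\ell_i^+(x)}+e^{\tilde\ell_i^-(x)}-0.6\big).
$$

The set $\mathcal X$ is compact and convex, contains all the feature vectors, and does not depend on $A$ or $B$. Also $f_i\in\mathcal G_3$, and $|f_i|\le6(2e^{0.1}-0.6)<10$ on $\mathcal X$.

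We have $e^{-0.1}>0.9$, $2e^{-1.9}<0.3$ and $e^{-1/2}>0.6$. Therefore $g_if_i(x)\ge1$ on every sample. Thus Hypothesis 2 holds whenever $A\cap B\ne\emptyset$.

*Disjoint sets.* Let $A\cap B=\emptyset$. For each $\sigma$, let $\chi(\sigma)$ be the marking that equals $+1$ on the zeros of $\sigma$ that lie in $A$, and $-1$ on its other zeros. For every filling $\omega$ of $\sigma$, agent 1 holds $(\omega,\sigma,\chi(\sigma))$ and agent 2 holds $(-\omega,\sigma,\chi(\sigma))$.

Suppose that some $f\in\mathcal G_t$ classifies all these samples correctly. A Gaussian kernel factors over blocks of coordinates. Hence there are maps $\phi$ and $\psi$ into $\mathbb R^t$ such that, on the listed triples,

$$
f(\omega',\sigma,\chi)=\langle\phi(\omega'),\psi(\sigma,\chi)\rangle.
$$

Identify the sphere $S^t$ with the polynomials of degree at most $t$ whose coefficient vector has Euclidean norm one. Let $G$ be a polynomial of degree at most $t$ with independent standard normal coefficients. For $\eta>0$, the vector $\sigma(u+\eta G)$ almost surely has no zeros, and

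$$\Phi_\eta(u)=\mathbb E\,\phi\big(\sigma(u+\eta G)\big)$$

defines a continuous map $S^t\to\mathbb R^t$. By the Borsuk–Ulam theorem, there is $u_\eta$ with $\Phi_\eta(u_\eta)=\Phi_\eta(-u_\eta)$. Since $G$ is symmetric, the law $\pi_\eta$ of $\sigma(u_\eta+\eta G)$ satisfies $\mathbb E_{\pi_\eta}\phi(\omega)=\mathbb E_{\pi_\eta}\phi(-\omega)$.

Let $\eta\to0$ along a subsequence on which $u_\eta\to u$ and $\pi_\eta\to\pi$. Then $\pi$ is supported on fillings of $\sigma=\sigma(u)$, and $\mathbb E_\pi\phi(\omega)=\mathbb E_\pi\phi(-\omega)$. Taking inner products with $\psi(\sigma,\chi(\sigma))$ gives

$$
0<\mathbb E_\pi f(\omega,\sigma,\chi(\sigma))=\mathbb E_\pi f(-\omega,\sigma,\chi(\sigma))<0,
$$

a contradiction. So no member of $\mathcal G_t$ fits the data when the sets are disjoint.

Let each agent accept if the output classifies all its samples correctly. Every sample can be named with $O(\log N)$ bits. Lemma 3 gives $(C+1)\log N\ge c_0m$, which proves the theorem. ∎

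## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] M. Peifer and A. Ribeiro, "Federated classification using parsimonious functions in reproducing kernel Hilbert spaces," arXiv:2009.03768, 2020.

[3] M. Peifer, L. F. O. Chamon, S. Paternain, and A. Ribeiro, "Sparse multiresolution representations with adaptive kernels," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour, "Distributed learning, communication complexity and privacy," in *COLT*, 2012, arXiv:1204.3514.

[5] H. Daumé III, J. M. Phillips, A. Saha, and S. Venkatasubramanian, "Efficient protocols for distributed classification and optimization," in *ALT*, 2012, arXiv:1204.3523.

[6] D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff, "On communication complexity of classification problems," in *COLT*, 2019, arXiv:1711.05893.

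[7] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Near optimal distributed learning of halfspaces with two parties," in *COLT*, 2021.

[8] H. Daumé III, J. M. Phillips, A. Saha, and S. Venkatasubramanian, "Protocols for learning classifiers on distributed data," in *AISTATS*, 2012, arXiv:1202.6078.

[9] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *STOC*, 2020, arXiv:1911.04014.

[10] A. Blum and R. L. Rivest, "Training a 3-node neural network is NP-complete," *Neural Networks*, vol. 5, 1992.

[11] S. Khot and R. Saket, "On the hardness of learning intersections of two halfspaces," *J. Comput. Syst. Sci.*, vol. 77, 2011.

[12] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible Sets in Real Geometry*. Springer, 1996.

[13] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[14] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Comput.*, vol. 42, 2013.

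[15] H. Hatami, K. Hosseini, and X. Meng, "A Borsuk–Ulam lower bound for sign-rank and its applications," in *STOC*, 2023.

[16] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge Univ. Press, 1999.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[18] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[19] S. Basu, "Combinatorial complexity in o-minimal geometry," *Proc. London Math. Soc.*, vol. 100, 2010.

[20] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[21] M. Voorhoeve, A. J. van der Poorten, and R. Tijdeman, "On the number of zeros of certain functions," *Indag. Math.*, vol. 37, 1975.

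[22] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, 1992.

[23] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, 1992.

[24] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[25] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.
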